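# Utilizing Overestimation: A Variation Bonus on Record Values Makes Synchronous Q-learning Nearly Minimax Optimal for ε ≤ 1

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Q-learning, Estimation Bias, Variation-resistant Q-learning, Sample Complexity.

**Abstract:** Overestimation makes Q-learning sample inefficient. With rewards in $[0,1]$ and horizon $H=1/(1-\gamma)\ge2$, synchronous tabular Q-learning needs about $H^4/\varepsilon^2$ samples per state-action pair, whereas the minimax order is $H^3/\varepsilon^2$. Most remedies lower the update target. Pentaliotis and Wiering instead translate the target by a multiple of the mean absolute deviation of past estimates, and argue that bias can be utilized. We prove that a version of this idea closes the gap by *raising* the target. Firstly, we apply their translation to the last two values of the running maximum of each state's estimates. For $\varepsilon\le1$, the final table and a stationary policy are then minimax optimal up to logarithmic factors, with one constant step size and no batches or epochs. Secondly, we determine the effect of the translation. For step sizes at most $1/H$, normalized gains $g\in[0,\gamma]$ and small $\varepsilon$, the sample complexity is $\widetilde\Theta((1-g)H^4/\varepsilon^2)$. Finally, we prove a lower bound for arbitrary polynomially bounded targets computed from the last $n$ estimates at the next state. With zero initialization, standard step sizes, a fixed number of regularly updated tables, and memory at most a fraction $1/H$ of the run, every such method whose targets and outputs never exceed its own estimates needs $\widetilde\Omega(H^4/\varepsilon^2)$ samples per pair.

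## 1 INTRODUCTION

Q-learning (Watkins, 1989) maximizes over noisy estimates and therefore tends to overestimate (Thrun and Schwartz, 1993). Li et al. (2024) determined the price of this bias. With standard step sizes, synchronous Q-learning needs $\widetilde\Theta(H^4/\varepsilon^2)$ samples per state-action pair. The minimax order is $H^3/\varepsilon^2$ (Azar et al., 2013), and Q-learning attains it when there is only one action. Here a tilde hides logarithmic factors.

Many algorithms respond by lowering the target. Examples are Double Q-learning (Van Hasselt, 2010), Averaged Q-learning (Anschel et al., 2017), Weighted Double Q-learning (Zhang et al., 2017), and Maxmin Q-learning (Lan et al., 2020). To our knowledge, none of them has been shown to improve the dependence on the horizon. Li et al. (2024) left this question open for Double Q-learning.

Variation-resistant Q-learning (Pentaliotis and Wiering, 2021) adds a multiple of the mean absolute deviation of stored past estimates to the target. Unlike the methods above, it can use a target higher than that of Q-learning. Its authors argued from experiments that deliberately introduced bias can improve performance. Their theory concerns convergence and gives no rate.

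The minimax order can be reached by other means. Variance-reduced methods do so with epochs and batches (Sidford et al., 2018; Wainwright, 2019; Jin et al., 2024), and Chen et al. (2026) cover all $\varepsilon<H$ in this way. Averaging the iterates of Q-learning works under an additional regularity condition, such as a positive action gap (Li et al., 2023).

The result closest to ours concerns mirror descent value iteration (Kozuno et al., 2022), a relative of Speedy Q-learning (Azar et al., 2011). It needs no epochs, but it uses large batches. Its last policy is proved minimax optimal for $\varepsilon\le1/H$, and a non-stationary policy for $\varepsilon\le H^{-1/2}$. Its authors asked whether this narrow range is a real limitation of algorithms of that type.

**Contributions.** We show that utilizing overestimation can gain a full factor of $H$, and that a broad class of corrections cannot. All results are for tabular, synchronous learning with rewards in $[0,1]$ and $\gamma\ge1/2$.

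1. We change what Variation-resistant Q-learning stores, keeping two successive values of a running maximum for each state. With a suitable positive parameter, the algorithm is minimax optimal up to logarithms for $\varepsilon\le1$. This holds for its last table and for a stationary policy, with no gap assumption.
2. For step sizes at most $1/H$ and small $\varepsilon$, we prove matching bounds over the range from zero translation to the optimal one. Up to logarithms, the sample complexity falls linearly in the normalized gain, from $H^4/\varepsilon^2$ to $H^3/\varepsilon^2$.
3. We prove a lower bound for every polynomially bounded, measurable target computed from recent estimates at the next state. Under zero initialization and standard step sizes, it extends the $H^4$ barrier of Li et al. (2024) to all short-memory methods that never exceed their own estimates. The hard instances have polynomially many states.

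**Paper Outline.** Section 2 fixes the setting. Section 3 introduces the algorithm and relates it to earlier ideas. Section 4 states the results, and section 5 concludes. The proofs are in the appendix.

## 2 THEORETICAL BACKGROUND

### 2.1 Finite Markov Decision Processes

Let $\mathcal X$ be a finite set of state-action pairs $x=(s,a)$. The available actions may depend on the state. A sample at $x$ consists of a random reward $R\in[0,1]$ and a next state $S'$. We write $r(x)=\mathbb E R$ and $Pf(x)=\mathbb E f(S')$.

The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The optimal values satisfy $q_*=r+\gamma Pv_*$ and $v_*(s)=\max_a q_*(s,a)$. The value of a policy $\pi$ is $v_\pi$. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive universal constants.

### 2.2 Q-learning

In each round $t=0,\dots,T-1$, every pair receives one independent sample $(R_t(x),S_t(x))$. Thus $T$ is the number of samples per pair. We study updates of the form

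$$Q_{t+1}(x)=(1-\alpha)Q_t(x)+\alpha\big[R_t(x)+\gamma W_t(S_t(x))\big],\tag{1}$$

where $\alpha$ is the step size and $W_t(s)$ is the value assigned to the next state $s$. Q-learning takes $W_t(s)=\max_aQ_t(s,a)$.

### 2.3 Variation-resistant Q-learning

Pentaliotis and Wiering (2021) take $W_t(s)=Q_t(s,a_*)+\lambda\sigma_t(s,a_*)$. Here $a_*$ is the greedy action, and $\sigma_t(s,a_*)$ is the mean absolute deviation of its last $n$ estimates. They call $\lambda$ the variation resistance parameter and $\lambda\sigma_t$ the variation quantity. The smallest memory they allow is $n=2$, for which $\sigma_t$ is half the distance between the two stored values.

## 3 RECORD VARIATION Q-LEARNING

### 3.1 The Algorithm

The *record* $V_t(s)$ is the largest estimate that any action in $s$ has had up to round $t$. We store $V_{t-1}(s)$ and $V_t(s)$, and translate the record by their mean absolute deviation:

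$$W_t(s)=V_t(s)+\lambda\sigma_t(s),\qquad \sigma_t(s)=\tfrac12\big(V_t(s)-V_{t-1}(s)\big).\tag{2}$$

It is convenient to express $\lambda$ through the *gain* $g$, and to define a constant $K$:

$$\lambda=\frac{2g(1-\alpha)}{\alpha},\qquad K=(1-g)H.\tag{3}$$

We consider $0\le g\le\gamma$, so that $1\le K\le H$.

**Algorithm 1: Record Variation Q-learning.**

> **Input:** step size $\alpha$, parameter $\lambda\ge0$, number of rounds $T$
>
> Set $Q_0=0$ and $V_{-1}=V_0=0$, and choose any deterministic policy $\pi$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Compute $W_t$ by (2) and $Q_{t+1}$ by (1).
> 2. For each $s$, set $V_{t+1}(s)=\max\{V_t(s),\max_aQ_{t+1}(s,a)\}$.
> 3. If $V_{t+1}(s)>V_t(s)$, set $\pi(s)$ to an action that attains the new record.
>
> **Output:** $Q_T$ and $\pi$

### 3.2 Discussion

For a given table, both the record and the variation quantity raise the target. They help because they make a smaller step size affordable. At step size $\alpha$, noise causes an error of about $\sqrt{H^3\alpha}$. Q-learning needs about $H/\alpha$ rounds to propagate values, which forces $\alpha\gtrsim H/T$. The variation quantity shortens this time to about $K/\alpha$.

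The difficulty is that $\lambda$ is of order $1/\alpha$, so the variation quantity can be as large as $H$ and creates noise of its own. Records resolve this. They only increase, so their total variation is at most $H$. More precisely, the recent average of the variation quantity equals $g$ times the distance between the record and its own moving average. The update falls short of the record by $1-g$ times that same distance. The proof shows that this shortfall absorbs the added noise whenever $1-g\ge1/H$.

Several ingredients come from earlier work:

- Extrapolating successive values underlies Speedy Q-learning and mirror descent value iteration. With $g=1$, no records, and signed differences, (2) is the target of Kozuno et al. (2022).
- Monotone values and the extraction of a policy from them are due to Sidford et al. (2018).
- Ménard et al. (2021) combine momentum with monotone values, and Jin et al. (2024) control variance through bounded increments.
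- Lemma 3 is a form of the total variance bound of Azar et al. (2013). Chen et al. (2026) also use a form that holds for all actions.

Our addition is the absorption argument, which lets these ideas work in the single-sample update (1).

## 4 RESULTS

### 4.1 Accuracy and Policy Performance

**Theorem 1.** *Let $0<\alpha\le1/H$, $0\le g\le\gamma$ and $\delta\in(0,1)$. Put*

$$L=\ln\frac{4|\mathcal X|T}{\delta},\qquad \varepsilon_0=\sqrt{8H^3\alpha L}+22H^3\alpha L.$$

*With probability at least $1-\delta$, algorithm 1 satisfies*

$$-\varepsilon_0-2He^{-\alpha t/(9K)}\le Q_t-q_*\le\varepsilon_0\qquad(0\le t\le T),$$

*and its output policy satisfies $\|v_*-v_\pi\|\le2\varepsilon_0+3He^{-\alpha T/(9K)}$.*

The bound on overestimation does not depend on the gain. Only the time needed to remove the initial underestimation does.

**Corollary 1.** *Let $\varepsilon\in(0,1]$, $0\le g\le\gamma$, $T\ge3$ and $\alpha=9K\ln T/T$. If*

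$$T\ge C\,\frac{(1-g)H^4}{\varepsilon^2}\,L\ln T,$$

*then $\|Q_T-q_*\|\le\varepsilon$ and $\|v_*-v_\pi\|\le\varepsilon$ with probability at least $1-\delta$. For $g=\gamma$, the requirement is $T=\widetilde O(H^3/\varepsilon^2)$.*

The choice $g=\gamma$ gives $\lambda=2\gamma(1-\alpha)/\alpha$, which requires no knowledge of the rewards or transitions. Two extensions are immediate.

*A single trajectory.* Let a round last until every pair has been visited. Hold $W_t$ fixed during the round, and update each pair at its first visit. The sample for each round and pair can be drawn in advance, so the iterates have the same law as in algorithm 1. Theorem 1 therefore holds, with time counted in rounds, for any behavior policy under which all rounds end almost surely.

*Other sources of error.* Suppose that the targets in (1) are perturbed by errors $\zeta_t$ that do not depend on future samples and that keep the targets in $[0,H]$. Theorem 1 then holds with $\varepsilon_0$ increased by $2H\max_{t<T}\|\sum_{j=0}^{t}\alpha(1-\alpha)^j\zeta_{t-j}\|$.

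### 4.2 Dependence on the Variation Resistance Parameter

**Theorem 2.** *For every $\gamma\in[1/2,1)$ there is a three-state Markov decision process with the following property. Let $0<\alpha\le1/H$, $0\le g\le\gamma$ and $0<\varepsilon\le cH$. If algorithm 1 achieves $\mathbb E\|Q_T-q_*\|\le\varepsilon$, then*

$$T\ge c\,\frac{(1-g)H^4}{\varepsilon^2}.$$

Errors never exceed $H$, so corollary 1 with $\delta=\varepsilon/H$ also bounds the expected error. The two results therefore match up to logarithms for $\varepsilon\le\min\{1,cH\}$. In particular, records alone, which correspond to $g=0$, do not improve on Q-learning.

### 4.3 Limits of Correcting the Target

**Definition 1.** *A rule with memory $n$ keeps $k\ge1$ tables with fixed initial entries in $[-T^2,T^2]$. In round $t$, each pair updates one table $j$ by (1), using a deterministic step size $\alpha_t\in(0,1]$ and next-state values $W_t^j(s)\in[-T^2,T^2]$.*

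*The value $W^j_t(s)$ is any measurable function of the entries of all tables at $s$ in the last $n$ rounds, including the current one. This function may depend on $s,t,j,\gamma,T$ and on a random seed that is independent of the samples. The seed also determines which tables are updated.*

*The rule has period $m$ if, with probability at least $0.99$, every table at every pair is updated in every $m$ consecutive rounds.*

One table gives $m=1$. On the instances below, choosing among $k$ tables uniformly at random gives $m=O(k\ln(kT))$.

**Theorem 3.** *Let $T\ge100$. There are state and action sets, with $T^4+2$ states and at most two actions per state, and a state $s_0$ with one action, for which the following holds.*

*Take any rule with memory $n$, period $m$ and step sizes $\alpha_t\ge\alpha>0$. Let $\hat v$ be any function of the seed and of the entire history of the tables at $s_0$. Put*

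$$\varepsilon_1=\frac{c}{\ln^2T}\sqrt{\frac{H^3}{H+n+m/\alpha}}.$$

*Then there are processes $M$ and $M'$ on these sets such that*

$$\mathbb P_M\big(\hat v\ge v_*(s_0)+\varepsilon_1\big)+\mathbb P_{M'}\big(\hat v\le v_*(s_0)-\varepsilon_1\big)\ge0.9.$$

A rule can thus exchange overestimation for underestimation, but it cannot avoid both. For one table, $\alpha\le1/H$ and $n\le1/\alpha$, no target improves on the accuracy $\sqrt{H^3\alpha}$ by more than logarithms. Averaging or extrapolating the iterates at $s_0$ does not help either. The theorem covers the original Variation-resistant Q-learning, clipped at $\pm T^2$, even if $\lambda$ is chosen from the stored values.

**Corollary 2.** *Let $T\ge\max\{100,H^2\}$. Consider a rule with memory $n$ and period $m$ that satisfies the following conditions:*

1. *All tables start at zero.*
2. *The sequence $\alpha_t$ is nonincreasing, and $(t+1)\alpha_t$ is nondecreasing.*
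3. *$W_t^j(s)$ never exceeds the largest estimate stored at $s$.*
4. *The output at each state is a function of the seed and of the history of the tables at that state, and it does not exceed the largest entry of that history.*

*Then on some process with at most $T^4+2$ states, with probability at least $0.45$, the error of the output is at least*

$$\frac{c}{\ln^{5/2}T}\sqrt{\frac{H^3}{n+mT/H}}.$$

For $n\le T/H$ and polylogarithmic $m$, this error is $\widetilde\Omega(\sqrt{H^4/T})$. Condition 2 includes constant, polynomial and rescaled linear step sizes.

The corollary applies to the synchronous forms of Double, Weighted Double, Averaged and Maxmin Q-learning that use no replay and update one table per sample. It also applies to clipped Variation-resistant Q-learning with $\lambda<0$. Algorithm 1 lies outside this class in two ways: its target can exceed all its estimates, and a record can be older than $n$ rounds.

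## 5 CONCLUSION

A positive variation quantity, computed from two record values, reduces the sample complexity of synchronous Q-learning to the minimax order for $\varepsilon\le1$, up to logarithms. Under the conditions of corollary 2, no short-memory correction achieves this. These results give a precise sense in which utilizing estimation bias is more effective than reducing it.

**Future Work.** Our upper bound concerns a modification of Variation-resistant Q-learning. We have not determined the best rate of the original algorithm with $\lambda>0$ and very small step sizes. It also remains open whether an update as simple as algorithm 1 is optimal for $1<\varepsilon<H$, a range that multi-epoch methods already cover. A further question is how to maintain records under function approximation.

## APPENDIX

### A Preliminary Lemmas

For a sequence $X_t$ indexed by the integers, define its moving average

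$$\overline X_t=\sum_{j\ge0}\alpha(1-\alpha)^jX_{t-j}.$$

Let $\xi_t=R_t+\gamma W_t(S_t)-r-\gamma PW_t$ be the sampling noise of algorithm 1. We set $V_t=W_t=\xi_t=0$ for $t<0$.

**Lemma 1.** *Let $X_i$ be a finite sequence of martingale differences with $|X_i|\le b$. Let $\Sigma$ be the sum of their conditional variances, and let $L>0$.*

1. *If $\Sigma\le v$ for a constant $v$, then $|\sum X_i|\le\sqrt{2vL}+2bL/3$ with probability at least $1-2e^{-L}$.*
2. *If $0<\theta\le1/b$, then $|\sum X_i|\le\theta\Sigma+L/\theta$ with probability at least $1-2e^{-L}$.*

*Proof.* The first claim is the inequality of Freedman (1975). For the second, $e^y\le1+y+y^2$ for $|y|\le1$, so $\exp(\pm\theta\sum X_i-\theta^2\Sigma)$ has expectation at most one. Apply Markov's inequality. □

**Lemma 2.** *For $0\le g\le1$, we have $0\le Q_t(s,a)\le V_t(s)\le W_t(s)\le H$. Moreover, for $t\ge0$,*

$$\overline W_t=gV_t+(1-g)\overline V_t,\tag{4}$$

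$$Q_{t+1}=\big(1-(1-\alpha)^{t+1}\big)r+\gamma P\overline W_t+\overline\xi_t.\tag{5}$$

*Proof.* By (2) and (3),

$$W_t=(1-g)V_t+g\,\frac{V_t-(1-\alpha)V_{t-1}}{\alpha}.$$

Among the stated inequalities, only $W_t\le H$ needs an argument. If it holds in round $t$, all targets are at most $1+\gamma H=H$. Hence $V_{t+1}\le(1-\alpha)V_t+\alpha H$, and the display gives $W_{t+1}\le H$.

The moving average of the fraction telescopes to $V_t$, which proves (4). Unrolling (1) gives (5). □

**Lemma 3.** *Let $\tau(x)$ be the standard deviation of $R+\gamma v_*(S')$ at $x$. There is a function $u$ with $0\le u\le H^{3/2}$ such that $\tau(s,a)+\gamma Pu(s,a)\le u(s)$ for every pair.*

*Proof.* Put $f=H-v_*$ and $Y=H-R-\gamma v_*(S')$. Then $0\le Y\le(1-\gamma)H+\gamma f(S')$, so convexity gives $Y^2\le H+\gamma f(S')^2$. Also $\mathbb EY=H-q_*(s,a)\ge f(s)\ge0$. Therefore

$$\tau\le\frac{\tau^2+H}{2\sqrt H}\le\frac{2H+\gamma Pf^2-f(s)^2}{2\sqrt H}.$$

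Take $u=(2H^2-f^2)/(2\sqrt H)$ and use $H+\gamma H^2=H^2$. □

**Lemma 4.** *Let $L$ be as in theorem 1. Put $\beta=\sqrt{2\alpha L}$, $b=11H^2\alpha L$, $\eta=1/(10H)$ and $Z_t=|W_t-v_*|$. With probability at least $1-\delta$, for all $0\le t<T$,*

$$|\overline\xi_t|\le\beta\tau+b+\gamma\eta P\overline Z_t.$$

*Proof.* Fix a pair and a round. Write $\xi_i=\xi_i^*+\xi_i'$, where

$$\xi_i^*=R_i+\gamma v_*(S_i)-q_*,\qquad \xi'_i=\gamma\big[(W_i-v_*)(S_i)-P(W_i-v_*)\big].$$

The weights of the moving average are at most $\alpha$ and sum to at most one. Since $|\xi_i^*|\le H$, the first part of lemma 1 bounds the weighted sum of the $\xi_i^*$ by $\beta\tau+2\alpha HL/3$.

By lemma 2, $Z_i\le H$. Thus $|\xi_i'|\le2H$, and its conditional variance is at most $\gamma HPZ_i$. The second part of lemma 1, with $\theta=1/(10H^2\alpha)$, bounds the weighted sum of the $\xi'_i$ by $\gamma\eta P\overline Z_t+10H^2\alpha L$.

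Add the two bounds and take a union bound over pairs and rounds. □

### B Proof of Theorem 1

We work on the event of lemma 4. Note that $\varepsilon_0=2\beta H^{3/2}+2Hb$. Define the margin

$$e(s)=\beta u(s)+\beta H^{3/2}+2Hb\in[0,\varepsilon_0].$$

Since $b+5\eta\varepsilon_0=(1-\gamma)(\beta H^{3/2}+2Hb)$, lemma 3 gives, at every pair $(s,a)$,

$$\beta\tau+b+5\eta\varepsilon_0+\gamma Pe\le e(s).\tag{6}$$

**Step 1: overestimation.** We show by induction that $V_t\le v_*+e$. This is clear for $t\le0$. Assume it up to round $t$, and put $\ell_t=v_*+e-\overline V_t\ge0$. For $i\le t$,

$$Z_i\le(W_i-V_i)+(v_*+e-V_i)+\varepsilon_0.$$

By (4), the first term has moving average $g(V_t-\overline V_t)\le\ell_t$. Hence $\overline Z_t\le2\ell_t+\varepsilon_0$, and

$$|\overline\xi_t|\le\beta\tau+b+\eta\varepsilon_0+2\gamma\eta P\ell_t.\tag{7}$$

Equation (4) also gives $\overline W_t\le v_*+e-(1-g)\ell_t$. Insert both bounds into (5). Because $1-g\ge1/H\ge2\eta$, the terms containing $\ell_t$ have a nonpositive sum. By (6),

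$$Q_{t+1}\le q_*+\gamma Pe+\beta\tau+b+\eta\varepsilon_0\le q_*+e(s).$$

This completes the induction and proves the upper bound. It also shows that (7) holds for all $0\le t<T$.

**Step 2: underestimation.** Put $\phi=1-\alpha/(9K)$ and $\omega=(1-1/(9K))^{-1}$. The moving average of the sequence $\phi^t$ is $\omega\phi^{t+1}$.

We have $\omega\le1+1/(8K)$, $1/\phi\le1+1/(8H)$ and $1-g+2\eta=(K+0.2)/H$. Therefore

$$\Lambda:=\frac g\phi+(1-g+2\eta)\omega\le1+\frac{0.125+0.2+0.15}{H}\le1+\frac1{2H}.$$

It follows that

$$1+2H\gamma\Lambda\le2H.\tag{8}$$

We show by induction that $V_t\ge v_*-e-2H\phi^t$. This is clear for $t\le0$. If it holds up to round $t$, then

$$\ell_t\le2\varepsilon_0+2H\omega\phi^{t+1},$$

$$\overline W_t\ge v_*-e-2H\phi^{t+1}\Big(\frac g\phi+(1-g)\omega\Big).$$

Use (5), (7) and $1-\alpha\le\phi$, followed by (6) and (8). This gives

$$\begin{aligned}Q_{t+1}&\ge q_*-\big(\gamma Pe+\beta\tau+b+5\eta\varepsilon_0\big)-\phi^{t+1}(1+2H\gamma\Lambda)\\&\ge q_*-e(s)-2H\phi^{t+1}.\end{aligned}$$

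Evaluating at an optimal action completes the induction. The display also proves the lower bound of the theorem.

**Step 3: the policy.** Suppose that $V_T(s)>0$. Then $V_T(s)=Q_{t+1}(s,\pi(s))$ for some $t<T$. Since records increase, (4) and step 2 give

$$\overline W_t\le V_T-(1-g)(V_T-\overline V_t),$$

$$\ell_t\le2\varepsilon_0+2H\phi^T+(V_T-\overline V_t).$$

Insert these into (5) and (7). The terms containing $V_T-\overline V_t\ge0$ again have a nonpositive sum. At the pair $(s,\pi(s))$ we obtain

$$V_T(s)\le r+\gamma PV_T+\beta\tau+b+5\eta\varepsilon_0+0.4\phi^T.$$

This holds trivially when $V_T(s)=0$. By (6),

$$(V_T-e)(s)\le r+\gamma P(V_T-e)+0.4\phi^T.$$

Iterating along $\pi$ gives $V_T-e\le v_\pi+0.4H\phi^T$. Together with step 2, this yields $v_*-v_\pi\le2\varepsilon_0+2.4H\phi^T$. □

For the perturbed targets of section 4.1, the bounds of lemma 2 and all of lemma 4 are unchanged, while (5) gains the term $\overline\zeta_t$. Steps 1–3 are deterministic, so they apply with $b$ replaced by $b+\max_t\|\overline\zeta_t\|$.

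*Proof of corollary 1.* The assumption gives $H^3\alpha L\le9\varepsilon^2/C$. For large $C$, we then have $\alpha\le1/H$ and $\varepsilon_0\le\varepsilon/4$. Moreover, $3He^{-\alpha T/(9K)}=3H/T\le\varepsilon/2$. Apply theorem 1. □

### C Proof of Theorem 2

The process is similar to the hard instance of Li et al. (2024). It has three states:

- State $s_\dagger$ is absorbing with reward zero, so all its estimates remain zero.
- State $s_1$ is absorbing with reward one.
- State $s_2$ has two actions. Each gives reward one, stays in $s_2$ with probability $\gamma$, and otherwise moves to $s_\dagger$.

For $\rho\in\{\gamma,\gamma^2\}$, define $y^\rho_t=0$ for $t\le0$ and

$$y^\rho_{t+1}=1-(1-\alpha)^{t+1}+\rho\big(gy^\rho_t+(1-g)\overline{y}^\rho_t\big).$$

These sequences are nondecreasing by induction. Hence $Q_t(s_1)=V_t(s_1)=y_t^\gamma$ by lemma 2. The deficits $z_t^\rho=1/(1-\rho)-y_t^\rho$ satisfy

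$$z^\rho_{t+1}=(1-\alpha)^{t+1}+\rho\big(gz^\rho_t+(1-g)\overline z^\rho_t\big).$$

Induction and (8) give $0\le z_t^{\gamma^2}\le z_t^\gamma\le2H\phi^t$. The assumed accuracy implies $z_T^\gamma\le\varepsilon$.

**Step 1: the run must be long.** Write $z=z^\gamma$ and $\kappa=\gamma(1-g)/(1-\gamma g)$. If $z_t\ge\kappa\overline z_t$, then

$$z_{t+1}\ge\gamma(g\kappa+1-g)\overline z_t=\kappa\overline z_t\ge\kappa\overline z_{t+1}.$$

The premise holds at $t=0$, so it holds for all $t\ge0$. Consequently, $\overline z_{t+1}\ge(1-\alpha(1-\kappa))\overline z_t$. Since $1-\kappa=(1-\gamma)/(1-\gamma g)\le\min\{1/K,2/3\}$,

$$\varepsilon\ge z_T\ge\tfrac13H(1-\alpha/K)^T\ge\tfrac13He^{-2\alpha T/K}.$$

Put $t_1=\lceil20K/\alpha\rceil$. If $\varepsilon\le cH$ with $c$ small enough, the last inequality forces $T>4t_1$.

**Step 2: the step size must be small.** Write $y=y^{\gamma^2}$. For $t\ge t_1$ we have $y_t\ge H/2-2H\phi^t\ge H/4$. Hence $\overline y_t\ge H/8$ for $t\ge2t_1$.

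Let $\mu_t=\mathbb EV_t(s_2)$, and let $D_t$ be the difference of the two estimates at $s_2$. By (4) and (5), either action $a$ satisfies

$$\mathbb EQ_{t+1}(s_2,a)=1-(1-\alpha)^{t+1}+\gamma^2\big(g\mu_t+(1-g)\overline\mu_t\big).\tag{9}$$

The record is at least the larger estimate, so

$$\mu_{t+1}\ge\mathbb EQ_{t+1}(s_2,a)+\tfrac12\mathbb E|D_{t+1}|.\tag{10}$$

In particular, $\mu_t\ge y_t$. Let $B_i$ and $B_i'$ indicate that the two actions stay in $s_2$ in round $i$. Then

$$D_{t+1}=\gamma\sum_{i=0}^t\alpha(1-\alpha)^{t-i}W_i(s_2)(B_i-B_i').$$

The summands are martingale differences, and $\mathbb E(B_i-B_i')^2\in[1/H,2/H]$. For $i\ge t_1$ we have $\mathbb EW_i(s_2)^2\ge\mu_i^2\ge H^2/16$. Therefore $\mathbb ED_{t+1}^2\ge c\alpha H$ for $t\ge2t_1$.

The summands are bounded by $\alpha H\le\sqrt{\alpha H}$, and their conditional variances sum to at most $2\alpha H$. Integrating the first bound of lemma 1 gives $\mathbb ED_{t+1}^4\le C(\alpha H)^2$. By Hölder's inequality, for $t\ge2t_1$,

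$$\tfrac12\mathbb E|D_{t+1}|\ge\frac{(\mathbb ED_{t+1}^2)^{3/2}}{2(\mathbb ED_{t+1}^4)^{1/2}}\ge h:=c\sqrt{\alpha H}.$$

Induction in (9) and (10) now gives $\mu_t\ge y_t+hy_{t-2t_1}$ for all $t$. Since $T>4t_1$ and $y\ge\overline y$, equation (9) yields

$$\mathbb EQ_T(s_2,a)\ge y_T+\gamma^2h\,\overline y_{T-1-2t_1}\ge q_*(s_2,a)-\varepsilon+\frac{hH}{32}.$$

Thus $hH\le64\varepsilon$, which means $\alpha\le C\varepsilon^2/H^3$. Together with $T>80K/\alpha$, this proves the theorem. □

### D Proof of Theorem 3

We use two priors with matching moments, a method developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). The process is built so that each decision state is consulted at most once, at a time when it remembers only its recent samples.

**Lemma 5.** *For every integer $J\ge2$ there are two distributions on $[-1,1]$ whose moments of order less than $2J$ agree, and whose means of $\theta^+=\max\{\theta,0\}$ differ by some $G\ge1/(4J^{3/2})$.*

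*Proof.* Let $I$ be binomial with parameters $2J$ and $1/2$, and put $\theta=1-I/J$. Condition on $I$ being even for one distribution and odd for the other. The moments agree because a finite difference of order $2J$ annihilates polynomials of lower degree.

The sum $\sum_i(-1)^i\binom{2J}{i}(J-i)^+$ is the coefficient of $w^J$ in $(1-w)^{2J}\cdot w/(1-w)^2$. Its absolute value is $\binom{2J-2}{J-1}$. Hence

$$G=\frac{1}{2^{2J-1}J}\binom{2J-2}{J-1}\ge\frac1{4J^{3/2}}.\qquad\square$$

**Step 1: the processes.** Put

$$J=\lceil3\ln T\rceil,\qquad N=\lceil H\rceil+n+m\Big\lceil\frac{8\ln T}{\alpha}\Big\rceil,$$

$$p=\frac1H,\qquad\Delta=\sqrt{\frac{p(1-p)}N}\le p.$$

The states are $s_0$, an absorbing state $s_\dagger$ with reward zero, and $T^4$ leaves. The only action in $s_0$ gives reward one and moves to a uniformly random leaf.

Leaf $i$ has two actions. Their rewards are uniform on $[0,1]$ and independent of the transitions. They move to $s_\dagger$ with probabilities $p$ and $p-\Delta\theta_i$, respectively, and otherwise return to $s_0$. The parameters $\theta_i$ are drawn independently from one of the two priors of lemma 5.

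Let $\Theta$ be the average of the $\theta_i^+$. The Bellman equation gives $v_*(s_0)=F(\Theta)$, where

$$F(y)=\frac{1+\gamma/2}{1-\gamma^2(1-p+\Delta y)}.$$

On $[0,1]$ the denominator lies in $(0,3/H]$, so

$$F'\ge\Delta H^2/36.\tag{11}$$

By Chebyshev's inequality, $\Theta$ is within $G/4$ of its mean except with probability at most $64J^3/T^4\le0.01$.

**Step 2: conditioning.** Condition on the seed and on the leaves $i_0,\dots,i_{T-1}$ sampled by $s_0$. Their law is the same under both priors. Except with probability at most $0.011$, these leaves are distinct and the event in the definition of the period holds. Assume both.

Let $\mathcal G_t$ be the history of the tables at $s_0$ and $s_\dagger$ up to round $t$. Then $\mathcal G_{t+1}$ is a function of $\mathcal G_t$ and of the values stored at leaf $i_t$ in round $t$.

That leaf has not been consulted before. Its parameter and its samples are therefore independent of $\mathcal G_t$. Given $\mathcal G_t$, all past values $W^j(s_0)$ and $W^j(s_\dagger)$ used in its updates are fixed numbers. We compare the conditional laws of its stored values under the two priors.

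**Step 3: old samples are forgotten.** Suppose that $t>N$. Then $1/\alpha\le T$ and $k\le m\le T$. Consider a copy of the leaf whose tables are reset to zero in round $t-N$ and then receive the same samples.

Before round $t-n+1$, each entry receives at least $8\ln T/\alpha$ updates after the reset. All entries have absolute value at most $2T^2$. In round $t-n+1$, each entry of the copy therefore differs from the original by at most $2T^{-6}$.

For each of the $2k$ entries, single out the last reward it received before that round. This reward has coefficient at least $\alpha$ and enters no other entry. Conditional on all other randomness, the original and the copy are uniform on two translated boxes with sides at least $\alpha$. Their total variation distance is at most

$$2k\cdot2T^{-6}/\alpha\le4T^{-4}.$$

The stored values in round $t$ are a function of these entries and of later samples, so they satisfy the same bound. If $t\le N$, we take the copy to be the leaf itself.

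**Step 4: recent samples do not identify the prior.** The copy depends on $\theta$ only through at most $N$ indicators $B_i$ of a transition to $s_\dagger$ under the second action. The likelihood ratio of $N$ such indicators, relative to $\theta=0$, is

$$\prod_{i=1}^N\Big(1+\frac{\theta\chi_i}{\sqrt N}\Big),\qquad\chi_i=\frac{p-B_i}{\sqrt{p(1-p)}}.$$

Products of distinct $\chi_i$ are orthonormal under $\theta=0$. When we subtract the two prior averages of this ratio, all terms of degree less than $2J$ cancel. The squared $L^2$ norm of the difference is at most

$$4\sum_{j\ge2J}\binom NjN^{-j}\le\frac8{(2J)!}.$$

The total variation distance is therefore at most $\sqrt{2/(2J)!}\le2^{1-J}\le2T^{-2}$.

**Step 5: conclusion.** By steps 3 and 4, the two conditional laws of $\mathcal G_{t+1}$ given $\mathcal G_t$ differ by at most $8T^{-4}+2T^{-2}$. Couple them round by round, and add the exceptional probability from step 2. The two laws of $\hat v$ then have total variation distance at most $0.04$.

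Let $y_0$ be the midpoint of the two means of $\Theta$. Label the priors "low" and "high" according to these means. Then

$$\mathbb P_{\rm low}\big(\hat v>F(y_0)\big)+\mathbb P_{\rm high}\big(\hat v\le F(y_0)\big)\ge0.96.$$

Whenever $\Theta$ is within $G/4$ of its mean, (11) shows that the first event is an overestimate by at least $\Delta H^2G/144$. Likewise, the second event is an underestimate by at least that amount.

Since $\Delta\ge(2HN)^{-1/2}$ and $N\le C(H+n+m/\alpha)\ln T$, this amount is at least $\varepsilon_1$. The two error probabilities, averaged over their priors, thus sum to at least $0.94$. From each prior, choose a process whose error probability is at least the average. □

*Proof of corollary 2.* Let $\alpha=\alpha_{T-1}$. Condition 2 gives $\alpha\le\alpha_t\le T\alpha/(t+1)$, and hence $\sum_t\alpha_t\le2T\alpha\ln T$.

Suppose first that $\alpha\le H/(4T\ln T)$. By conditions 1 and 3, the largest entry seen so far increases by at most $\alpha_t$ in round $t$. By condition 4, every output is then at most $H/2$. On a one-state process with reward one, the error is at least $H/2$. Since $T\ge H^2$, this is at least $\frac12\sqrt{H^4/T}$, which implies the claimed bound.

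Otherwise, $H+n+m/\alpha\le C(n+mT/H)\ln T$, and theorem 3 gives the claim. □
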